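# Structured random matrices and level statistics: energy-averaged bulk universality in the open quantum symmetric simple exclusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary two-point matrix of the one-dimensional open quantum symmetric simple exclusion process, with fixed boundary rates and unequal reservoir densities. We prove that this matrix, and each of its subblocks of extensive size, has the local eigenvalue statistics of the GUE after averaging over the energy. In particular, the empirical distribution of the level spacings, unfolded with the smoothed empirical density, converges in probability to the Gaudin–Mehta law. We also show that this density is asymptotically the same, in $L^1$, on all mesoscopic scales. The proof combines local $U(1)$ invariance with the entropy method for hydrodynamic limits. It uses no exact solution and gives no rate of convergence.

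## 1 Introduction and general statements

The spectrum of a large random matrix can be examined on two scales. On the scale of its total width one sees a density, which depends on the model. On the scale of the distance between neighbouring eigenvalues one expects a law that depends only on symmetry. This law is the usual test for quantum chaos.

Bernard and Hruza [1] treated the first scale for structured random matrices, which they define by local $U(1)$ invariance and by the scaling of cyclic cumulants. Their motivating example is the two-point matrix $M$ of the open quantum symmetric simple exclusion process (QSSEP) [2, 3]. Its subblocks encode the entanglement of a noisy conductor driven out of equilibrium [4]. This paper treats the second scale for that example.

The universality theorems known to us do not cover it. For the closed chain in equilibrium, $M$ is Haar rotated, and for a pure state its subblocks are Jacobi matrices [5]. The open chain has no such symmetry. The theorems on correlated entries [6, 7] concern ensembles whose density is fixed by the first two cumulants, whereas here cyclic cumulants of all orders contribute. Other results need an explicit probability density [8] or a polynomial expression in independent Wigner matrices [9]. In the QSSEP the noise acts on nearest-neighbour bonds only, that is, along $O(N)$ directions in a space of dimension $N^2$.

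Our starting point is the first axiom of [1]. Inserting a phase at one site, at one time in the past, leaves the law of $M$ unchanged. It changes $M$ by a matrix of rank two, which is just large enough to move the eigenvalues by one spacing. Their response depends on the eigenvectors, transported back to the place where the phase was inserted. We show that these transported vectors are non-degenerate Gaussian waves. An integration by parts in the phase then determines the local statistics.

Several ideas are borrowed. The local equilibrium estimates follow Guo, Papanicolaou and Varadhan [10, 11]. Proving that eigenvectors are Gaussian by adding noise and bounding an entropy goes back to Backhausz and Szegedy [12], and such entropy arguments also appear in the proof of bulk universality for regular graphs [13]. Loop equations and conditional measures characterize the sine process [14, 15, 16], and [9] derives loop equations from a weak form of quantum ergodicity. We conclude with a theorem of Kuijlaars and Miña-Díaz [17]. We also use stationary Herglotz functions as in [18] and a variant of spectral averaging [19].

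The rest of this section states the results. Section 2 contains the proofs and Section 3 the applications to spacings and entanglement. Quoted results are listed in the Appendix.

Let us fix some notation. The constants $c,C>0$ do not depend on $N$. We write $A\approx B$ when $A-B\to0$ in probability. "In the limit" means almost surely in every joint subsequential limit in law of the tight variables under discussion. For matrices, $\Re$ and $\Im$ denote the Hermitian real and imaginary parts, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

### 1.1 The ensemble

Let $h_t=\sum_{j<N}(W^j_te_je_{j+1}^*+\overline W{}^j_te_{j+1}e_j^*)$, where the $W^j$ are independent standard complex Brownian motions. Put $\Gamma_-=\gamma_-e_1e_1^*$, $\Gamma_+=\gamma_+e_Ne_N^*$ and $\Gamma=\Gamma_-+\Gamma_+$. The two-point matrix of the open QSSEP solves
$$dM=i[dh,M]-\tfrac12[dh,[dh,M]]+\big(\rho_-\Gamma_-+\rho_+\Gamma_+-\tfrac12\{\Gamma,M\}\big)dt .\tag{1}$$
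Throughout, the rates $\gamma_\pm>0$ and the densities $\rho_-\ne\rho_+$ in $[0,1]$ are independent of $N$, and $M$ has the stationary law. For $\rho_-=\rho_+$ it would be a multiple of the identity.

We study the $n\times n$ matrix
$$X=V^*MV+H,\qquad n\ge c_0N,\quad c_0\le V^*V\le1,\quad \|H\|\le 1/c_0,\tag{2}$$
where $V$ and $H=H^*$ are deterministic and $c_0>0$ is fixed. This covers the subblock $M_I$ for any set $I$ of at least $c_0N$ sites. It also covers the dressed matrices of [1] when the dressing function is bounded above and below on such a set and vanishes elsewhere. We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $X$ and $u_k$ for its eigenvectors.

### 1.2 Level statistics of subblocks

A sequence $\eta=\eta_N$ is *mesoscopic* if $\eta\to0$ and $N\eta\to\infty$. With the Poisson kernel $P_\eta(\lambda)=\eta/\pi(\lambda^2+\eta^2)$, put
$$\varrho_\eta(E)=\frac1N\sum_kP_\eta(\lambda_k-E),\qquad \Xi_E=\sum_k\delta_{N(\lambda_k-E)} .$$
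Let $\mathrm{Sine}_\varrho$ be the determinantal process with kernel $\sin(\pi\varrho(\xi-\xi'))/\pi(\xi-\xi')$. It is empty for $\varrho=0$. Our main result is the following.

**Theorem 1.** *Let $X$ be as in (2), and let $\eta,\tilde\eta$ be mesoscopic.*

*(a) The density is uniformly integrable and does not depend on the scale:*
$$\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\mathbb E\int\varrho_\eta1_{\varrho_\eta>\Lambda}\,dE=0,\qquad \lim_{N\to\infty}\mathbb E\int|\varrho_\eta-\varrho_{\tilde\eta}|\,dE=0 .$$

*(b) For every bounded interval $\mathcal I$ and every bounded, vaguely continuous function $F$ on point configurations,*
$$\lim_{N\to\infty}\mathbb E\,\Big|\int_{\mathcal I}\Big(F(\Xi_E)-\mathrm{Sine}_{\varrho_\eta(E)}[F]\Big)dE\Big|=0 .$$

The theorem makes no claim at a fixed energy or at the spectral edges. We neither use nor prove the formula of [1] for the limiting density; see Section 3.3.

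### 1.3 Phase kicks and Gaussian waves

From now on, time runs backwards from the moment of observation, and $\omega=(h_t)_{t\ge0}$ denotes the noise. For $s\ge t$ let $K_{t,s}$ solve the Stratonovich equation $dK=K(i\circ dh_s-\frac12\Gamma ds)$ with $K_{t,t}=1$. Put
$$K_t=K_{0,t},\qquad L^\pm_{t,t'}=\int_t^{t'}K_{t,s}\Gamma_\pm K_{t,s}^*\,ds,\qquad M_t=L^+_{t,\infty}.$$
Then
$$K_{t,t'}K_{t,t'}^*=1-L^+_{t,t'}-L^-_{t,t'},\qquad M_t=L^+_{t,t'}+K_{t,t'}M_{t'}K_{t,t'}^* .\tag{3}$$
We check in Section 2.2 that $K_t\to0$ as $t\to\infty$. By variation of constants, the unique stationary law of (1) is therefore that of $\rho_-+(\rho_+-\rho_-)M_0$. After rescaling $X$ and changing $H$, we may assume $M=M_0$.

Fix $T>0$. Let $x$ be a uniform site and $t$ a uniform time in $[0,TN^2]$, independent of each other and of everything else. The *kick* of angle $\theta$ conjugates the increments $dh_s$, $s>t$, by $\exp(i\theta e_xe_x^*)$. For given $(x,t)$ this is a measure-preserving action of the circle on the noise. It fixes $K_t$ and conjugates $M_t$.

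Introduce the two-column matrices $\mathsf v_y=(K_te_y,\,K_tM_te_y)$ and $\mathsf v=V^*\mathsf v_x$, and the number $\mu=(M_t)_{xx}\in[0,1]$. By (3), the kick fixes $\mu$ and gives
$$X^\theta=X+\mathsf v\mathsf T_\theta\mathsf v^*,\qquad \mathsf v^\theta=\mathsf v\mathsf D_\theta,\tag{4}$$
$$\mathsf T_\theta=\begin{pmatrix}|e^{i\theta}-1|^2\mu&e^{i\theta}-1\\ e^{-i\theta}-1&0\end{pmatrix},\qquad \mathsf D_\theta=\begin{pmatrix}1&(1-e^{-i\theta})\mu\\0&e^{-i\theta}\end{pmatrix}.$$

The *wave* of a vector $u\in\mathbb C^N$ is
$$Z_u(y)=\sqrt N\,\mathsf v_y^*u=\sqrt N\,\big(\psi_t(y),\phi_t(y)\big)^{\!\top},\qquad \psi_t=K_t^*u,\quad\phi_t=M_t\psi_t .$$
A random vector $u$ is *spread* if $\|u\|\le1$ and $\mathbb E[uu^*\mid\omega]\le C/N$. It may depend on the whole noise, but not on $(x,t)$. The main example is $Vu_k$ with $k$ uniform.

Divide the chain into $q_N$ intervals of nearly equal length, called *cells*, where $q_N\to\infty$ and $q_N\le\log N$. Let $J(y)$ be the cell containing $y$, and $J=J(x)$.

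**Proposition 2.** *Let $Z(y)\in\mathbb C^{2r}$ collect the waves of $r$ spread vectors, with $r$ fixed. Let $\Sigma_J$ and $\Sigma$ be the averages of $Z(y)Z(y)^*$ over $J$ and over the whole chain.*

*(a) The variables $|Z(x)|^2$ are uniformly integrable.*

*(b) In the limit, the empirical measure of $Z$ on $J$ is the centred circular Gaussian law with covariance $\Sigma_J$.*

*(c) In the limit, $\ker\Sigma_J\subset\ker\Sigma$.*

*(d) If $r=1$, then in the limit $\Sigma$ is invertible whenever $\Sigma_{11}>0$.*

The next statement is a form of quantum ergodicity. Call a Hermitian $n\times n$ matrix $A(\omega)$ *admissible* if $\|A\|\le1$ and every kick changes it by a matrix of rank at most $16$. With $A_{kl}=\langle u_k,Au_l\rangle$, put
$$\Theta_N(\kappa)=\sup_{A}\ \frac1N\,\mathbb E\inf_\alpha\sum_{|\lambda_k-\lambda_l|\le1/\kappa}|A_{kl}-\alpha(\lambda_k)\delta_{kl}|^2,$$
where $A$ is admissible and $\alpha$ ranges over the real $\kappa$-Lipschitz functions.

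**Proposition 3.** *If $\kappa_N\to\infty$, then $\Theta_N(\kappa_N)\to0$.*

## 2 Proofs

### 2.1 Waves in a closed chain

Consider an undamped chain of $N$ or $2N$ sites, divided into cells as above, whose Brownian motions have variance r\mathsf T\mathsf y^*A_0\mathsf y .$$
Suppose that $\mathsf y^*\mathsf y=\mathsf D^*(\Im\mathsf G')\mathsf D$ is bounded below. Then $A_0\mathsf w\approx\mathsf w\mathsf C$ for some $2\times2$ matrix $\mathsf C$. A unit eigenvector $\mathsf e$ of $\mathsf C$, with eigenvalue $a$, satisfies
$$(A_0-a)\mathsf w\mathsf e\approx0 .\tag{13}$$

Let $\nu_E$ be the spectral distribution of $A_0$ in the state $GG^*/\mathrm{tr}\,GG^*$. Fix $\beta>0$ and consider the event on which $\varrho$ and $\mathrm{Var}\,\nu_E$ both exceed $\beta$. On this event $A_0$ has two spectral projections $p_1,p_2$, each of $\nu_E$-weight at least $c_\beta$, whose spectral sets are at distance at least $c_\beta$. They do not depend on $(x,t)$.

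Let $B_j=G^*p_jG/\mathrm{tr}\,G^*p_jG$ on this event and $B_j=0$ elsewhere. Since $B_j\le C_\beta\Im G/N$, Lemma 6 applies. Together with (11) for the kicked noise, it shows that $\mathsf w^*p_1\mathsf w$, $\mathsf w^*p_2\mathsf w$ and $\mathsf y^*\mathsf y$ are invertible in the limit, outside probability $C_\beta\sqrt T$. This is incompatible with (13), since $a$ cannot be close to both spectral sets.

The event does not depend on $T$, so its probability tends to zero. By the uniform integrability proved in Section 2.4, $\mathbb E\int\varrho\,\mathrm{Var}\,\nu_E\,dE\to0$.

Let $\alpha_E$ be the mean of $\nu_E$, and $\alpha(\lambda)=\int P_\eta(\lambda-E)\alpha_E\,dE$. Its Lipschitz constant is at most $C/\eta\le\kappa_N$. By Jensen's inequality,
$$\frac1N\sum_k\|(A_0-\alpha(\lambda_k))u_k\|^2\le\frac\eta{\pi N}\int\|(A_0-\alpha_E)G\|_2^2\,dE=\int\varrho\,\mathrm{Var}\,\nu_E\,dE .$$
Finally, $(A_0)_{kl}=(1+o(1))A_{kl}$ uniformly for $|\lambda_k-\lambda_l|\le1/\kappa_N$. ∎

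### 2.6 Mesoscopic scales

Let $z=E+i\eta$ and $\tilde z=E+i\tilde\eta$. Choose $\kappa_N,q_N\to\infty$, both at most $\log N$, so slowly that
$$q_N^2\Theta_N(\kappa_N)\to0,\qquad q_N/N\eta\to0,\qquad q_N\kappa_N\,\eta\log(1/\eta)\to0,$$
and likewise for $\tilde\eta$. Write $Z_k(y)=Z_{Vu_k}(y)$ and $Z_k=Z_k(x)$. Let $\sigma_{kl}$ be the average of $Z_k(y)Z_l(y)^*$ over $J$.

The entries of $\sigma_{kl}$ are $N/|J|$ times matrix elements of $V^*K_tM_t^a1_JM_t^bK_t^*V$, with $a,b\in\{0,1\}$. For fixed $(t,J)$, any kick changes $K_t$ and $M_t$ by rank at most two. The real and imaginary parts of these four matrices are therefore admissible. Proposition 3 gives a Hermitian $2\times2$ function $\sigma(\lambda)$, depending on $(\omega,t,J)$, with Lipschitz constant at most $Cq_N\kappa_N$ and
$$\frac1N\,\mathbb E\sum_{|\lambda_k-\lambda_l|\le1/\kappa_N}\|\sigma_{kl}-\sigma(\lambda_k)\delta_{kl}\|^2\to0 .\tag{14}$$

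**Lemma 7.** *Let $\bar{\mathsf G}(z)=N^{-1}\sum_k\sigma_{kk}/(\lambda_k-z)$. There is a Hermitian matrix $\mathsf H$, the same for $z$ and $\tilde z$, such that at both points and for each $\theta$,*
$$\mathsf G^\theta\approx\mathsf G\approx\bar{\mathsf G}\approx\mathsf H+\sigma(E)\,m .\tag{15}$$
*In the limit, on the event $\mathcal G=\{\Im m(z)>0,\ \Im\mathsf G(z)>0\}$, we have $m(\tilde z)=m(z)$, $\mathsf G(\tilde z)=\mathsf G(z)$ and*
$$\mathsf G_{12}=\mathsf G_{21}=\mu\,\mathsf G_{11}-\det\mathsf G .\tag{16}$$

*Proof.* We have $\mathsf G-\bar{\mathsf G}=N^{-1}\sum_k(Z_kZ_k^*-\sigma_{kk})/(\lambda_k-z)$. By (A2), this tends to zero provided that
$$\mathbb E\int\Big\|\frac1N\sum_k(Z_kZ_k^*-\sigma_{kk})P_\eta(\lambda_k-E)\Big\|\,dE\to0 .$$
Group the indices into consecutive blocks of size $r$. Replacing each $\lambda_k$ by the first eigenvalue of its block costs at most $Cr/N\eta$, because the widths of the blocks have a bounded sum and $\mathbb E[|Z_k|^2\mid\omega]\le2$.

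The vectors $Vu_k$ of a random block are spread. By (14) and Proposition 2(b), their $Z_k$ are in the limit conditionally independent Gaussians with covariances $\sigma_{kk}$. By Proposition 2(a), the upper limit of the last display is then at most $C/\sqrt r$. Since $r$ is arbitrary, $\mathsf G\approx\bar{\mathsf G}$.

The kick changes $\bar{\mathsf G}$ by at most $C/(|J|\eta)\to0$, by the rank bounds. Since it preserves the law, $\mathsf G^\theta\approx\bar{\mathsf G}^\theta\approx\mathsf G$.

By (14) and (A2), we may replace $\sigma_{kk}$ by $\sigma(\lambda_k)$ in $\bar{\mathsf G}$. Put
$$\mathsf H=\frac1N\sum_k\frac{\sigma(\lambda_k)-\sigma(E)}{\lambda_k-E}.$$
The remaining error in (15) is at most $Cq_N\kappa_NN^{-1}\sum_k\eta/|\lambda_k-z|$, whose mean tends to zero.

By (10) and $\mathsf D^2=1$, the relation $\mathsf G'\approx\mathsf G$ gives $(1+\mathsf G\mathsf T)\mathsf D^*\mathsf G\mathsf D=\mathsf G$ in the limit, at both points. Subtracting $\mu$ times the first column of $\mathsf v$ from the second reduces this identity to the case $\mu=0$. Its first row then reads
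$$\mathsf G_{11}(\mathsf G_{12}-\mathsf G_{21})=0,\qquad\mathsf G_{12}+\mathsf G_{11}\mathsf G_{22}-\mathsf G_{12}^2=0 .$$

On $\mathcal G$, the matrix $\sigma=\sigma(E)=\Im\mathsf G(z)/\Im m(z)$ is finite and positive definite, and $\mathsf H$ is finite. The first equation makes $\mathsf G(z)$ symmetric. As $m(z)$ is not real, $\mathsf H$ and $\sigma$ are both real symmetric, so $\mathsf G(\tilde z)$ is symmetric too. Undoing the column operation gives (16) at both points.

Thus $m(z)$ and $m(\tilde z)$ are roots of one real quadratic polynomial with leading coefficient $\det\sigma>0$. Only one of its roots lies in the closed upper half-plane, so they coincide. ∎

By Lemma 7 and (11), in the limit $\mathbb P(\varrho_\eta>\beta,\ \varrho_\eta\ne\varrho_{\tilde\eta})\le C_\beta\sqrt T$. Let $T\to0$, then $\beta\to0$, and exchange the two scales. This gives $\varrho_\eta(E)\approx\varrho_{\tilde\eta}(E)$. Uniform integrability completes the proof of Theorem 1(a).

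### 2.7 The microscopic limit

Put $\xi_k=N(\lambda_k-E)$, $m_*=m(E+i\eta)$ and $\mathsf G_*=\mathsf G(E+i\eta)$. We pass to a joint subsequential limit of $m_*,\mathsf G_*,\mu$, of the marked points $(\xi_k,Z_k)$, and of
$$s(\zeta)=m(E+\zeta/N)=\sum_k\frac1{\xi_k-\zeta},\qquad\mathsf g(\zeta)=\mathsf G(E+\zeta/N)=\sum_k\frac{Z_kZ_k^*}{\xi_k-\zeta}.$$
Averaging over $E$ and $x$ gives $\mathbb E\sum_{|\xi_k|>R}(1+|Z_k|^2)/\xi_k^2\le C/R$. Hence the absolutely convergent series for $s(\zeta)-s(\zeta')$ and $\mathsf g(\zeta)-\mathsf g(\zeta')$ remain valid in the limit. The limiting point process $\Xi$ has finite intensity and is stationary, jointly with its marks and with $s$.

**Step 1: description of the limit.** By the ergodic theorem, $\Xi$ has a density, which is the same on both half-lines. We apply Section 2.6 with $\tilde\eta=y_N/N$, where $y_N\to\infty$ is arbitrarily slow. As $y\to\infty$, it gives $\Im s(iy)\to\Im m_*$ in probability, so the density is $\varrho=\Im m_*/\pi$. In particular $\Xi$ is empty if $\varrho=0$.

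On $\mathcal G$, Lemma 7 also gives $s(iy)\to m_*$ and $\mathsf g(iy)\to\mathsf G_*$ in probability. The first convergence is almost sure. Indeed $1/(s(iy)+i)$ is a Poisson average of a bounded stationary process, so the ergodic theorem applies. Now write
$$s(\zeta)-s(iy)=\sum_{|\xi_k|\le y}\frac1{\xi_k-\zeta}+\sum_k\Big(\frac{1_{|\xi_k|>y}}{\xi_k-\zeta}-\frac1{\xi_k-iy}\Big).$$
The last term is a Riemann sum tending to $-i\pi\varrho$. Thus on $\mathcal G$ the principal value below exists almost surely:
$$s(\zeta)=\Re m_*+\mathrm{p.v.}\sum_k\frac1{\xi_k-\zeta}.$$

For fixed $R$ and $r$, the first $r$ vectors $Vu_k$ with $|\xi_k|\le R$ are spread, if missing ones are replaced by zero. The quantities $\Xi$, $s$, $m_*$ and $\bar{\mathsf G}(E+i\eta)\approx\mathsf G_*$ do not depend on the position of $x$ in its cell. So Proposition 2(b) and (14) show that on $\mathcal G$, conditionally on $(\Xi,s,m_*,\mathsf G_*)$, the marks are independent circular Gaussians with covariance $\sigma=\Im\mathsf G_*/\Im m_*$.

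By (16), $\sigma$ and $\Re\mathsf G_*$ are real symmetric and $\mu$ is a function of $\mathsf G_*$. The Riemann sum argument applied to $\mathsf g$ gives
$$\mathsf g(i)=\Re\mathsf G_*+\mathrm{p.v.}\sum_k\frac{Z_kZ_k^*}{\xi_k-i}=\mathsf G_*+\sigma\,(s(i)-m_*)+\sum_k\frac{Z_kZ_k^*-\sigma}{\xi_k-i}.\tag{17}$$

**Step 2: integration by parts.** A dot denotes the derivative in $\theta$ at zero, so that
$$\dot{\mathsf T}=\begin{pmatrix}0&i\\-i&0\end{pmatrix},\qquad\ddot{\mathsf T}=\begin{pmatrix}2\mu&-1\\-1&0\end{pmatrix}.$$
Let $\chi\in C_c^\infty(\mathbb R)$, and let $\chi[\xi,\xi']$ be its divided difference, equal to $\chi'$ on the diagonal. At finite $N$, put
$$\mathcal J=N\,\mathrm{tr}\big(\chi(N(X-E))\dot X\big)=\sum_k\chi(\xi_k)\,Z_k^*\dot{\mathsf T}Z_k .$$
Its derivative along the kick is
$$\dot{\mathcal J}=\sum_{k,l}\chi[\xi_k,\xi_l]\,|Z_k^*\dot{\mathsf T}Z_l|^2+\sum_k\chi(\xi_k)\,Z_k^*\ddot{\mathsf T}Z_k .$$
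We may add $\chi(\xi)\xi'/(1+\xi'^2)+\chi(\xi')\xi/(1+\xi^2)$ to the kernel $\chi[\xi,\xi']$ if we subtract $2\dot{\mathsf T}\,\Re\mathsf g(i)\,\dot{\mathsf T}$ from $\ddot{\mathsf T}$. The new kernel is bounded by $C(1+\xi^2)^{-1}(1+\xi'^2)^{-1}$. Hence $\dot{\mathcal J}$ converges jointly with the other variables and is bounded by $C(1+\|\mathsf g(i)\|)^2$.

Let $\Phi$ be a smooth compactly supported function of $s(i)$ and of finitely many linear statistics $\sum_kf_j(\xi_k)$, with $f_j\in C_c^\infty(\mathbb R)$. Then $\dot\Phi=\sum_k\partial_k\Phi\;Z_k^*\dot{\mathsf T}Z_k$, where $\partial_k=\partial/\partial\xi_k$.

Let $\varphi(m_*,\mathsf G_*)$ be continuous with compact support in the open set defining $\mathcal G$. Let $\bar\varphi$ be its average over the angle of the kick. It is invariant under the kick, and $\bar\varphi\approx\varphi$ by (10) and (15).

Finally let $\vartheta$ be a smooth cutoff equal to one near zero. Invariance of the law gives
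$$\mathbb E\Big[\bar\varphi\;\frac d{d\theta}\Big(\mathcal J\,\Phi\,\vartheta(\mathsf g(i)/\Lambda)\Big)\Big|_{\theta=0}\Big]=0 .$$
By (4), $\dot{\mathsf g}(i)$ is a quadratic polynomial in $\mathsf g(i)$. The integrand is therefore bounded, and we can let $N\to\infty$.

Uniformly in $\Lambda\ge1$, the integrand is at most $C(1+\|\mathsf g(i)\|)^3$. On the support of $\varphi\Phi$ this is integrable in the limit. Indeed the last sum in (17) has conditionally independent centred terms, and $\sum_k|\xi_k-i|^{-2}=\Im s(i)$ is bounded there. Letting $\Lambda\to\infty$ gives
$$\mathbb E\big[\varphi\,(\dot{\mathcal J}\Phi+\mathcal J\dot\Phi)\big]=0,$$
where by (17)
$$\dot{\mathcal J}=\mathrm{p.v.}\sum_{k,l}\chi[\xi_k,\xi_l]\,|Z_k^*\dot{\mathsf T}Z_l|^2+\sum_k\chi(\xi_k)\,Z_k^*\big(\ddot{\mathsf T}-2\dot{\mathsf T}\,\Re\mathsf G_*\,\dot{\mathsf T}\big)Z_k .$$

We now average over the marks. For symmetric $S$, the matrix $\dot{\mathsf T}S\dot{\mathsf T}$ is the adjugate of $S$. It follows that $Z_k^*\dot{\mathsf T}Z_k$ has mean zero, and that $|Z_k^*\dot{\mathsf T}Z_l|^2$ has mean $2\det\sigma$ both for $k=l$ and for $k\ne l$. The quadratic form in the last sum has mean
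$$2\big(\mu\sigma_{11}-\sigma_{12}-\mathrm{tr}(\sigma\,\mathrm{adj}\,\Re\mathsf G_*)\big).$$
This vanishes by the imaginary part of (16). Absorbing $2\det\sigma$ into $\varphi$, we obtain
$$\mathbb E\Big[\varphi\,\Big(\sum_k\chi(\xi_k)\,\partial_k\Phi+\Phi\ \mathrm{p.v.}\sum_{k,l}\chi[\xi_k,\xi_l]\Big)\Big]=0 .\tag{18}$$

**Step 3: conditional measures.** Fix an integer $R$. Let $\mathcal F_R$ be generated by $m_*,\mathsf G_*$, the points outside $(-R,R)$, and the number $p$ of points inside. Take $\chi$ supported in $(-R,R)$.

Linear statistics with $f_j'=0$ on the support of $\chi$ behave as constants in (18). Together with $m_*$ and $\mathsf G_*$ they generate a $\sigma$-field containing $\mathcal F_R$. So on $\mathcal G$, (18) holds conditionally on $\mathcal F_R$. Given $\mathcal F_R$, the variable $s(i)$ is bounded and its cutoff can be dropped.

Put $w_R(\xi)=\mathrm{p.v.}\prod_{|\xi_k|\ge R}(1-\xi/\xi_k)^2$. Let $Y$ be the $p\times p$ Hermitian matrix that has the inside points as eigenvalues and an independent Haar eigenbasis. The vector field $Y\mapsto\chi(Y)$ has divergence $\sum\chi[\xi_k,\xi_l]$, summed over the inside points. Thus (18) states that
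$$\mathbb E\Big[\frac{\mathrm{div}\big(\det w_R(Y)\,\mathcal V(Y)\big)}{\det w_R(Y)}\ \Big|\ \mathcal F_R\Big]=0\tag{19}$$
for $\mathcal V(Y)=\Phi(Y)\chi(Y)$, where $\Phi$ is a smooth function of traces $\mathrm{tr}f_j(Y)$ with $f_j\in C_c^\infty(-R,R)$.

This extends to every smooth vector field with compact support in $\{\|Y\|<R\}$. By averaging over conjugations, it suffices to treat equivariant fields. On compact sets these are $C^1$ limits of equivariant polynomial fields, which are sums of powers of $Y$ multiplied by polynomials in the $\mathrm{tr}\,Y^j$. We localize with a function of $\mathrm{tr}f(Y)$ that equals one at $p$ and vanishes below $p-\frac12$, where $0\le f\le1$ has compact support in $(-R,R)$ and equals one on the relevant spectra.

So (19) says that the conditional law of $Y$, divided by $\det w_R(Y)$, has zero distributional gradient on a convex open set. It is therefore a multiple of Lebesgue measure. The inside points thus have conditional density proportional to
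$$\prod_{k<l}(\xi_k-\xi_l)^2\prod_kw_R(\xi_k).$$
In particular $\Xi$ is simple. By Step 1, the rescaled points $\varrho\xi_k$ satisfy the hypotheses of (A3). Letting $R\to\infty$, we find that on $\mathcal G$ the conditional law of $\Xi$ given $(m_*,\mathsf G_*)$ is $\mathrm{Sine}_\varrho$.

**Step 4: conclusion.** The law of $(\Xi,\varrho)$ does not depend on $T$. By (11), letting $T\to0$ and then $\beta\to0$ gives:
$$\text{in the limit, the conditional law of }\Xi_E\text{ given }\varrho_\eta(E)=\varrho\text{ is }\mathrm{Sine}_\varrho .\tag{20}$$

Let $F_R$ be the average of $F$ over translations in $[-R,R]$. The integrals of $F(\Xi_E)$ and $F_R(\Xi_E)$ over any interval differ by $O(R/N)$. By (20) and the ergodicity of the sine process,
$$\lim_{R\to\infty}\limsup_{N\to\infty}\ \mathbb E\int_{\mathcal I}\big|F_R(\Xi_E)-\mathrm{Sine}_{\varrho_\eta(E)}[F]\big|\,dE=0 .$$
Since $\mathcal I$ may be taken to contain any given bounded interval, Theorem 1(b) follows. ∎

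## 3 Applications

### 3.1 Level spacings

For a function $f$ of $p$ variables, let $\langle f\rangle$ be its mean over the $p$ consecutive gaps that follow a typical point of $\mathrm{Sine}_1$. For $p=1$ this is the mean under the Gaudin–Mehta law.

**Corollary 8.** *Let $X$ be as in (2), $\eta$ mesoscopic, and $f$ bounded and continuous. Then*
$$\frac1n\sum_{k\le n-p}f\Big(\big(N\varrho_\eta(\lambda_k)(\lambda_{k+j}-\lambda_{k+j-1})\big)_{1\le j\le p}\Big)\longrightarrow\langle f\rangle\quad\text{in probability.}$$

*Proof.* Let $F_R(E)$ be the sum of the terms with $|\lambda_k-E|<R/N$, divided by $2R$. Then $\int F_R\,dE$ is $n/N$ times the left side. For these terms $\varrho_\eta(\lambda_k)/\varrho_\eta(E)\to1$ uniformly, so (20) gives the limit law of $F_R(E)$.

For $f=1$, the mean of $F_R(E)$ is $n/(N|\mathcal I|)+o(1)$. By Theorem 1(a), this converges along the subsequence to the mean of the limit. Hence $F_R(E)$ is uniformly integrable for $f=1$, and so for every bounded $f$. The ergodic theorem now gives
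$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb E\,|F_R(E)-\varrho_\eta(E)\langle f\rangle|=0 .$$
Integrating over $E$ proves the claim. ∎

### 3.2 The entanglement spectrum

Let $I$ be any set of at least $c_0N$ sites and $X=M_I$. The reduced state on $I$ is Gaussian, with one-particle entanglement energies $\varepsilon_k=\log((1-\lambda_k)/\lambda_k)$.

By Theorem 1(a), only a small fraction of the $\lambda_k$ lie near $0$ or $1$. Elsewhere the change of variable is smooth and cancels in a ratio of neighbouring gaps. Corollary 8 therefore shows that the empirical distribution of
$$r_k=\frac{\varepsilon_{k+2}-\varepsilon_{k+1}}{\varepsilon_{k+1}-\varepsilon_k}$$
converges in probability to that of the GUE. This statement involves no unfolding. The average of $\min(r_k,1/r_k)$ tends to the GUE value, numerically about $0.60$, whereas independent levels give $2\log2-1\approx0.39$ [20].

The set $I$ need not be connected. Two distant intervals produce a single sine process, and not a superposition of two independent ones.

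### 3.3 The variational density

Suppose that $N^{-1}\sum_k\delta_{\lambda_k}$ converges in probability to a deterministic measure $\nu$. If $\eta\to0$ slowly enough, then $\varrho_\eta-P_\eta*\nu\to0$ in $L^1$. Theorem 1(a) then implies that $\nu$ has a density $\varrho$, and that $\varrho_\eta\to\varrho$ in $L^1$ on every mesoscopic scale. One may replace $\varrho_\eta$ by $\varrho$ in Theorem 1(b).

Taking the scaling of the cumulants as input, [1] computes $\nu$ for every interval. For the whole chain with $\rho_-=0$ and $\rho_+=1$, the result is
$$\varrho(\lambda)=\frac1{\lambda(1-\lambda)}\,\frac1{\pi^2+\log^2\frac{1-\lambda}\lambda}.$$
Under that input, the variational principle of [1] gives the density, in the $L^1$ sense, on any window that is wide compared with the level spacing. It also gives the intensity of the sine process seen on the scale of the spacing.

## Appendix: quoted results

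**(A1) Feynman–Kac bound** (see [11, Appendix 1]). Let $\Phi_s$ be a stationary reversible Markov process with invariant measure $\mathcal N$ and Dirichlet form $\mathcal E$. For bounded $F$,
$$\log\mathbb E\exp\int_0^SF(\Phi_s)\,ds\le S\sup_{f\ge0,\ \|f\|=1}\Big\{\int Ff^2d\mathcal N-\mathcal E(f)\Big\}.$$

**(A2) Kolmogorov's weak-type inequality** for the Hilbert transform. For a finite complex measure $\nu$ and $\eta,a>0$, the set of $E$ where $|\int(\lambda-E-i\eta)^{-1}\nu(d\lambda)|>a$ has Lebesgue measure at most $C\|P_\eta*\nu\|_{L^1}/a$.

**(A3) Conditional ensembles** [17, Theorem 1.3]. Let $(p_j)_{j\in\mathbb Z}$ be strictly increasing with $p_{-1}<0<p_0$. Assume that $p_j/j\to1$ as $j\to\pm\infty$ and that $\lim_{S\to\infty}\sum_{|p_j|<S}1/p_j$ exists. Consider the orthogonal polynomial ensemble on $[-R,R]$ with $\#\{j:|p_j|\le R\}$ points and weight $\mathrm{p.v.}\prod_{|p_j|>R}(1-\xi/p_j)^2$. As $R\to\infty$, its correlation kernel converges locally uniformly to the kernel of $\mathrm{Sine}_1$.
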